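\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}[1]{\operatorname{E}[#1]}
\newcommand{\Var}[1]{\operatorname{Var}[#1]}
\newcommand{\age}{\Delta}

\begin{document}
\title{A Short Proof of the Average Age Formula\\ for Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts status updates to $n$ nodes over links with i.i.d.\ delays and starts a new update once $k$ nodes have the current one. Zhong, Soljanin and Yates expressed the average age at a node through the order statistics of the delay. We give a short proof of their formula. The age is a sum of pulses, one for each update, whether or not that update is delivered. The mean area of a pulse follows from one geometric series, and no steady state of the age process has to be found. The proof gives almost sure convergence of the time average for every delay distribution whose $k$-th order statistic has a finite positive mean, with ties broken at random. For continuous delays with finite mean, the same argument corrects the formula for the scheme that waits for $k$ pre-selected nodes.
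\end{abstract}

\section{Introduction}

Vehicles, sensors and cameras often report to many receivers at once, and each receiver cares mainly about the latest report. The age of information \cite{KYG,Survey} measures how well this need is met: a receiver whose newest update carries the time stamp $u(t)$ has age $t-u(t)$ at time $t$.

Zhong, Soljanin and Yates \cite{ZSY} studied a source that abandons each update once the earliest $k$ of $n$ nodes have received it. Their main result, Theorem~2 of the corrected arXiv version, gives the average age for a general delay distribution. Their proof groups the updates into cycles between deliveries to a node. It uses two moments of the geometric number of updates in a cycle, the independence of this number from the transmission times, the second moment of a random sum, and the conditional mean delay of a delivered update. The cycle method was later extended to priority groups \cite{ZYS} and to multihop networks \cite{BSU}.

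Each link in this model behaves like a preemptive server. For such a server with independent arrival and service processes, the average age was found from delivery cycles in \cite{SU} and by Palm calculus in \cite{KKZ1}, and its distribution was found in \cite{KKZ2}. The shortest earlier argument we know is that of Talak, Karaman and Modiano \cite[Lemma~2]{TKM}. It sets up a recursion for the age at the generation instants, finds the steady-state mean of that recursion, and integrates the age between consecutive generation instants. It can be adapted to multicast, where the delays also determine the generation instants.

In this work, we dispense with both the cycles and the recursion. We ask of each transmission interval how long it continues to count toward the age. The answer is the wait for the next delivery, which depends only on later updates and has an elementary mean.

The ingredients have precedents. The area that we assign to an update is the trapezoid of \cite{KYG}, with the system time replaced by the wait for this or any newer update. That replacement is made in \cite[Lemma~6]{TKM} for the infinite-server queue. Under preemption the wait is a completion time with restarts, whose mean is classical \cite{LSZ,PR}. Our passage to the limit is the usual sandwich from sample-path proofs of Little's law \cite{Stidham}. The contribution is to combine these ideas into a short and complete proof for multicast. None of the results just cited is assumed.

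Sec.~\ref{sec:model} states the model. Sec.~\ref{sec:analysis} proves a formula that covers all three stopping schemes of \cite{ZSY} and then specializes it. Sec.~\ref{sec:eval} works out a small example, and Sec.~\ref{sec:conclusion} concludes.

\section{System Model and Metric}\label{sec:model}

Update $j\ge1$ is generated and time-stamped at $T_{j-1}$, where $T_0=0$. It needs a service time $X_{ij}\ge 0$ to reach node $i\in\{1,\dots,n\}$. The $X_{ij}$ are i.i.d.\ copies of a random variable $X$, and feedback is instantaneous. After a \emph{service interval} of length $Y_j$, the source cancels the unfinished transmissions and generates the next update at $T_j=T_{j-1}+Y_j$. For $1\le k\le n$, the stopping schemes are as follows.
\begin{itemize}
\item \emph{Earliest $k$:} $Y_j$ is the $k$-th smallest of $X_{1j},\dots,X_{nj}$. Ties are broken uniformly at random, independently for each update, so exactly $k$ nodes receive it. This convention is implicit in the delivery probability $k/n$ used in \cite{ZSY}.
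\item \emph{Wait-for-all:} the case $k=n$.
\item \emph{Pre-selected $k$:} a group of $k$ nodes is drawn uniformly and independently for each update, and $Y_j$ is the largest service time in the group. Any other node that finishes earlier also receives the update.
\end{itemize}

By symmetry it suffices to follow node $1$. Let $I_j=1$ if it receives update $j$, and $I_j=0$ otherwise. Its link spends the time
\[
Z_j=\min(X_{1j},Y_j)
\]
on update $j$. If $I_j=1$, the update arrives at $T_{j-1}+Z_j$. If $I_j=0$, then $Z_j=Y_j$. Under each scheme the triples $(Y_j,Z_j,I_j)$ are i.i.d.\ in $j$, although the entries of one triple may be dependent. We omit the index for a generic triple and put $p=\Pr[I=1]$.

Let $u(t)$ be the newest time stamp received by time $t$. The age is $\age(t)=t-u(t)$, and the average age is
\begin{equation}\label{eq:def}
\age=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\age(t)\,dt .
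\end{equation}
We take $u(t)=0$ until the first delivery. Another finite initial age would alter $\age(t)$ only before that delivery and would not affect \eqref{eq:def}.

To obtain the limit we use the ergodic theorem for i.i.d.\ sequences \cite[Ch.~6]{Durrett}. It states that if $\xi_1,\xi_2,\dots$ are i.i.d.\ and $f\ge0$ is measurable, then almost surely
\begin{equation}\label{eq:erg}
\frac1J\sum_{j=1}^J f(\xi_j,\xi_{j+1},\dots)\to\E{f(\xi_1,\xi_2,\dots)}.
\end{equation}
The mean may be infinite, as one sees by truncating $f$.

\section{Age Analysis}\label{sec:analysis}

\subsection{Order Statistics Notation}

We write $X_{1:n}\le\dots\le X_{n:n}$ for $n$ independent copies of $X$ in increasing order. The corollaries concern the shifted exponential $(\lambda,c)$ distribution, for which $c\ge0$ and $X-c$ is exponential with rate $\lambda$. In that case, with $X_{0:n}=c$, the spacings $X_{i:n}-X_{i-1:n}$ are independent exponentials with rates $(n-i+1)\lambda$ \cite{DN}. Hence
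\begin{equation}\label{eq:os}
\begin{aligned}
\E{X_{k:n}}&=c+\frac1\lambda\sum_{i=n-k+1}^{n}\frac1i,\\
\Var{X_{k:n}}&=\frac1{\lambda^2}\sum_{i=n-k+1}^{n}\frac1{i^2}.
\end{aligned}
\end{equation}

\subsection{Age as a Sum of Pulses}\label{sec:pulses}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.54cm,y=0.23cm,font=\small]
\draw[<->] (0,9) node[above]{$\age(t)$} -- (0,0) -- (12.8,0) node[right]{$t$};
\draw[very thick] (0,0)--(7.5,7.5)--(7.5,2.5)--(10.5,5.5)--(10.5,1.5)--(12,3);
\foreach \a/\b in {0/0,3/1,5/2,9/3,12/4}
  \draw (\a,0)--(\a,-0.5) node[below]{$T_{\b}$};
\node at (7.5,0) {$\bullet$};
\node at (10.5,0) {$\bullet$};
\draw[dotted] (7.5,2.5)--(7.5,-11) (10.5,1.5)--(10.5,-13);
\draw[fill=lightgray] (0,-7)--(3,-4)--(7.5,-4)--(7.5,-7)--cycle;
\draw[fill=lightgray] (3,-11)--(5,-8.9)--(7.5,-8.9)--(7.5,-11)--cycle;
\draw[fill=lightgray] (5,-17)--(9,-13)--(10.5,-13)--(10.5,-17)--cycle;
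\node at (5,-5.5) {$A_1$};
\node at (6.2,-10) {$A_2$};
\node at (9,-15.3) {$A_3$};
\draw[|<->|] (5,-18.2)--node[below]{$Y_3$}(9,-18.2);
\draw[|<->|] (9,-18.2)--node[below]{$D_3$}(10.5,-18.2);
\end{tikzpicture}
\caption{The age and its first three pulses. The node misses updates $1$ and $2$ and receives updates $3$ and $4$ at the times marked $\bullet$. Every pulse is a ramp followed by a plateau.}
\label{fig:pulses}
\end{figure}

Assume $0<\E{Y}<\infty$ and $p>0$. Then, almost surely, $T_j\to\infty$ and infinitely many updates are delivered.

Let $D_j$ be the time from $T_j$ until the node first receives one of the updates $j+1,j+2,\dots$. This is the time its link spends on these updates, up to and including the first success:
\[
D_j=\sum_{l>j}Z_l\prod_{j<m<l}(1-I_m).
\]
Each $Z_l$ is independent of the earlier indicators, so
\begin{equation}\label{eq:D}
\E{D_j}=\E{Z}\sum_{h\ge0}(1-p)^h=\frac{\E{Z}}{p}.
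\end{equation}

The age $\age(t)$ is the length of $[u(t),t)$. Let $\delta_j(t)$ be the length of the part of this interval that lies in $[T_{j-1},T_j)$, so that $\age(t)=\sum_j\delta_j(t)$. Before time $T_j+D_j$ we have $u(t)\le T_{j-1}$, and from then on $u(t)\ge T_j$. The pulse $\delta_j$ therefore starts at $T_{j-1}$, rises with slope one to height $Y_j$, stays there for a time $D_j$, and then vanishes; see Fig.~\ref{fig:pulses}. Its area is
\begin{equation}\label{eq:A}
A_j=\tfrac12Y_j^2+Y_jD_j .
\end{equation}
Here $D_j$ depends only on later updates and is thus independent of $Y_j$. Averaging these areas gives the following theorem.

\begin{theorem}\label{thm:general}
If the triples $(Y_j,Z_j,I_j)$ are i.i.d., $0<\E{Y}<\infty$ and $p>0$, then almost surely the limit \eqref{eq:def} exists in $[0,\infty]$ and equals
\[
\age=\frac{\E{Y^2}}{2\E{Y}}+\frac{\E{Z}}{p}.
\]
\end{theorem}

\begin{proof}
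Put $S_J=A_1+\dots+A_J$, and let $\sigma_m$ be the index of the $m$-th delivered update. Applying \eqref{eq:erg} to $A_j$, $Y_j$ and $I_j$ gives, almost surely,
\[
S_J/J\to\E{A_1},\quad T_J/J\to\E{Y},\quad m/\sigma_m\to p .
\]
For large $\tau$, let $m$ be the number of deliveries by time $\tau$, and put $\ell=\sigma_m-1$ and $r=\sigma_{m+1}$. At time $\tau$, update $\ell+1$ has arrived and update $r$ has not. So $T_\ell\le\tau<T_r$, the pulses up to $\ell$ have ended, and those after $r$ have not begun. Hence
\[
\frac{S_\ell}{T_r}\le\frac1\tau\int_0^\tau\age(t)\,dt\le\frac{S_r}{T_\ell}.
\]
As $\tau\to\infty$ we have $\ell/r\to1$, so both bounds tend to $\E{A_1}/\E{Y}$. By \eqref{eq:D} and \eqref{eq:A}, this is the stated value.
\end{proof}

The first term is the average age of the update being transmitted. The second is the link time spent per delivery. Theorem~\ref{thm:general} has the same form as \cite[Lemma~2]{TKM} and \cite[Cor.~3.1]{KKZ1}, but it allows the service time and the service interval to be dependent.

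\subsection{Wait-for-all Scheme}

When $k=n$, we have $p=1$, $Z=X$ and $Y=X_{n:n}$. For $0<\E{X}<\infty$, Theorem~\ref{thm:general} reads
\[
\age_{(n)}=\E{X}+\frac{\E{X_{n:n}^2}}{2\E{X_{n:n}}},
\]
which is \cite[Theorem~1]{ZSY}.

\subsection{Stopping at Earliest $k$}

Now $Y=X_{k:n}$, and it remains to find $p$ and $\E{Z}$. Adding up over the nodes gives both, and with them the main theorem of \cite{ZSY}.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$, and let $X\ge0$ have any distribution with $0<\E{X_{k:n}}<\infty$. Under the earliest $k$ scheme with random tie-breaking, the average age at each node is almost surely
\begin{align*}
\age_{(k)}&=\frac1k\sum_{i=1}^k\E{X_{i:n}}+\frac{2n-k}{2k}\E{X_{k:n}}\\
&\qquad+\frac{\Var{X_{k:n}}}{2\E{X_{k:n}}}.
\end{align*}
\end{theorem}

\begin{proof}
In one service interval, $k$ links finish at the times $X_{1:n},\dots,X_{k:n}$, and the other $n-k$ are stopped at $X_{k:n}$. By symmetry among the links, $np=k$ and
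\begin{equation}\label{eq:total}
n\E{Z}=\sum_{i=1}^k\E{X_{i:n}}+(n-k)\E{X_{k:n}}.
\end{equation}
Substitute these into Theorem~\ref{thm:general} and write $\E{Y^2}=(\E{Y})^2+\Var{Y}$.
\end{proof}

This completes the proof. In contrast with the cycle method, it takes no second moment of a random sum and does not need the interval lengths to be independent of the deliveries. In contrast with the recursion of \cite{TKM}, it has no state that is carried from one update to the next, and so no steady state to construct or transient to remove. The areas $A_j$ form a stationary sequence from the first update on, and one shape describes delivered and cancelled updates alike.

The hypothesis of Theorem~\ref{thm:main} is just what makes its right side defined, and an infinite variance is allowed. If $\E{X_{k:n}}=0$, time never advances. If $\E{X_{k:n}}=\infty$, the average age is infinite. Indeed, for any $b$, the age is below $b$ for a time of at most $b$ in each service interval, while $T_J/J\to\infty$.

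\begin{corollary}\label{cor:exp}
For shifted exponential $(\lambda,c)$ service times,
\[
\age_{(k)}=\frac1\lambda+\frac{nc}{k}+\frac{\E{X_{k:n}^2}}{2\E{X_{k:n}}}.
\]
If $n\to\infty$ and $k/n\to\alpha\in(0,1)$, then
\[
\age_{(k)}\to\frac1\lambda+\frac c\alpha+\frac c2-\frac{\log(1-\alpha)}{2\lambda}.
\]
\end{corollary}

\begin{proof}
The right side of \eqref{eq:total} equals
\[
nc+\sum_{i=1}^k(n-i+1)\E{X_{i:n}-X_{i-1:n}}=nc+\frac k\lambda .
\]
Thus $\E{Z}/p=nc/k+1/\lambda$, and Theorem~\ref{thm:general} gives the first claim. For the second, \eqref{eq:os} shows that $\Var{X_{k:n}}\to0$ and $\E{X_{k:n}}\to c-\log(1-\alpha)/\lambda>0$.
\end{proof}

The limit is the approximation in \cite[Cor.~2]{ZSY}, obtained here without summing harmonic numbers.

\subsection{Stopping at Pre-selected $k$}

Under this scheme, a long service interval is more likely to reach a node outside the group. Theorem~\ref{thm:general} permits this dependence.

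\begin{theorem}\label{thm:pre}
Let $X\ge0$ have a continuous distribution with finite mean, and put $d_k=\E{X_{k+1:k+1}}-\E{X_{k:k}}$. Under the pre-selected $k$ scheme, the average age at each node is almost surely
\[
\age^S_{(k)}=\frac{\E{X_{k:k}^2}}{2\E{X_{k:k}}}
+\frac{(k+1)\bigl(n\E{X}-(n-k)d_k\bigr)}{k(n+1)}.
\]
\end{theorem}

\begin{proof}
Here $Y$ is distributed as $X_{k:k}$. A node in the group always receives the update and has $Z=X$. A node outside the group receives it unless it is the slowest of $k+1$ nodes. Such a node has $Z=X+Y-\max(X,Y)$, with mean $\E{X}-d_k$. Therefore
\begin{align*}
p&=\frac kn+\frac{n-k}{n}\cdot\frac{k}{k+1}=\frac{k(n+1)}{n(k+1)},\\
\E{Z}&=\E{X}-\frac{n-k}{n}\,d_k ,
\end{align*}
and the claim follows from Theorem~\ref{thm:general}.
\end{proof}

\begin{corollary}\label{cor:pre}
For shifted exponential $(\lambda,c)$ service times,
\[
\age^S_{(k)}=\frac1\lambda+\frac{n(k+1)c}{k(n+1)}+\frac{\E{X_{k:k}^2}}{2\E{X_{k:k}}}.
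\]
\end{corollary}

This is Theorem~\ref{thm:pre} with $\E{X}=c+1/\lambda$ and $d_k=1/((k+1)\lambda)$.

\section{Evaluation}\label{sec:eval}

Table~\ref{tab:two} lists exact values for two nodes, computed from \eqref{eq:os} and Corollaries~\ref{cor:exp} and~\ref{cor:pre}. Without a shift, stopping at the first acknowledgement is the best of the three choices. With $c=1$ the order is reversed, because every restart pays the shift again.

\begin{table}[h]
\centering
\caption{Average age for $n=2$ and $\lambda=1$.}
\label{tab:two}
\begin{tabular}{c|ccc}
 & Earliest $1$ & Pre-selected $1$ & Wait-for-all\\ \hline
$c=0$ & $3/2$ & $2$ & $13/6$\\
$c=1$ & $23/6$ & $43/12$ & $7/2$
\end{tabular}
\end{table}

The table also shows that Theorem~\ref{thm:pre} differs from \cite[Theorem~3]{ZSY}. With its term $\Var{X_{k:k}^2}$ read as $\Var{X_{k:k}}$, that formula gives $25/12$ instead of $2$ for $n=2$, $k=1$, $\lambda=1$ and $c=0$. Its derivation treats the interval lengths as independent of the deliveries. In this example, however, the mean interval is $7/6$ given a delivery and $1/2$ given a miss. The derivation also weights the delays of selected and unselected nodes without conditioning on delivery. Neither issue affects the earliest $k$ formula. For a fixed group, the dependence is taken into account in \cite{ZYS}.

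\section{Conclusion and Future Work}\label{sec:conclusion}

We have derived the average age of earliest $k$ multicast by writing the age as a sum of pulses. The mean plateau of a pulse lasts as long as the link time spent per delivery, and the order statistics enter only when this time is added up over the nodes. For continuous delays with finite mean, the same calculation settles the pre-selected $k$ scheme.

The pulse decomposition holds on every sample path, but our averaging uses independence across updates. Correlated links over time and stopping rules that react to the current ages would break this independence. Finding the mean pulse area in those settings is a natural next step.

\begin{thebibliography}{14}
\bibitem{KYG} S.~Kaul, R.~D. Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.
\bibitem{Survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp.~1183--1210, 2021.
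\bibitem{ZSY} J.~Zhong, E.~Soljanin, and R.~D. Yates, ``Status updates through multicast networks,'' in \emph{Proc. Allerton Conf.}, 2017, pp.~463--469. Corrected version: arXiv:1709.02427.
\bibitem{ZYS} J.~Zhong, R.~D. Yates, and E.~Soljanin, ``Multicast with prioritized delivery: How fresh is your data?'' arXiv:1808.05738, 2018.
\bibitem{BSU} B.~Buyukates, A.~Soysal, and S.~Ulukus, ``Age of information in multihop multicast networks,'' arXiv:1812.10455, 2018.
\bibitem{SU} A.~Soysal and S.~Ulukus, ``Age of information in G/G/1/1 systems,'' arXiv:1805.12586, 2018.
\bibitem{KKZ1} G.~Kesidis, T.~Konstantopoulos, and M.~Zazanis, ``Relative age of information: Maintaining freshness while considering the most recently generated information,'' arXiv:1808.00443, 2018.
\bibitem{KKZ2} G.~Kesidis, T.~Konstantopoulos, and M.~A. Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, 2019.
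\bibitem{TKM} R.~Talak, S.~Karaman, and E.~Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.
\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol.~47, no.~4, pp.~173--180, 1993.
\bibitem{PR} A.~Pal and S.~Reuveni, ``First passage under restart,'' \emph{Phys. Rev. Lett.}, vol.~118, 030603, 2017.
\bibitem{Stidham} S.~Stidham, Jr., ``A last word on $L=\lambda W$,'' \emph{Oper. Res.}, vol.~22, no.~2, pp.~417--421, 1974.
\bibitem{Durrett} R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.
\bibitem{DN} H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd~ed. Wiley, 2003.
\end{thebibliography}
\end{document}
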